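# Sharp Exponents for Three Nonsmooth Constraints under the Linear Independence Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear independence constraint qualification, stated with Clarke's generalized gradients, for $m\ge 3$ locally Lipschitz active constraints of which all but three are continuously differentiable. In every Banach space, the constraint mapping is shown to have a local right inverse that is Hölder continuous with exponent $3/4$. In $\mathbb R^n$, the set on which all these constraints are active is shown to have local Hausdorff dimension at most $n-m+1/3$. Neither number can be improved within this class when the dimension of the space exceeds $m$. The proofs combine an infinite alternative theorem with an inequality for ordered families of boxes.

**Keywords** Clarke's generalized gradient · Constraint qualification · Alternative theorems · Implicit function · Hölder selection · Hausdorff dimension

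**Mathematics Subject Classifications (2020)** 49J52 · 90C31 · 26B10 · 28A78

## 1 Introduction

For smooth constraints, linear independence of the active gradients gives much more than Lagrange multipliers. The set on which the $m$ constraints remain active is a manifold of codimension $m$, and a change of the right-hand sides can be followed by a solution that depends on it in a Lipschitz way.

Asadi and Soleimani-damaneh [2] formulated a nonsmooth version of this condition in Banach spaces, called (LICCQ), and derived Cottle's condition from it by an infinite alternative theorem. Their argument involves only nonnegative combinations of generalized gradients, although (LICCQ) concerns combinations with arbitrary signs. We ask how much of the smooth geometry the other signs recover.

With at most two nonsmooth constraints, Clarke's inverse function theorem [3] recovers both properties in Lipschitz form. We answer the question for three nonsmooth constraints, together with any number of smooth ones. A solution with Hölder exponent $3/4$ always exists, and the dimension of the active set exceeds its classical value by at most $1/3$. These numbers depend neither on the space nor on the Lipschitz constants. Both are optimal when the dimension of the space exceeds $m$.

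In finite dimensions, (LICCQ) implies that Clarke's generalized Jacobian has maximal rank. Under that condition, Pourciau [11] proved an open mapping theorem. Arutyunov, Izmailov and Zhukovskiy [1] obtained a continuous right inverse, which is the closest published result known to us. A related stability question for complementarity constraints is studied in [7].

The two exponents have a combinatorial origin. The alternative theorem reduces the question to sequences in $\mathbb R^4$ in which each term exceeds every earlier term in at least three coordinates. Such sequences belong to a problem of Loh [8], developed by Gowers and Long [6]. In $\{1,\dots,k\}^4$ their length can reach $k^{4/3}$, while the published upper bound has the form $k^{2-\varepsilon}$; see [6] and [5, Section 1.2]. We need a weighted upper bound with exponent $4/3$, and prove it in full in Lemma 3. That lemma is a tool here, and we claim no priority for it.

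Section 2 fixes the notation and recalls known results. Section 3 treats ordered boxes and a class of monotone mappings. Section 4 contains the implicit function theorem, the examples and the main result.

## 2 Preliminaries

Throughout, $Y$ and $W$ are real Banach spaces. On $\mathbb R^n$ we use the maximum norm $|\cdot|$, the unit vectors $e_j$ and Lebesgue measure $\operatorname{vol}$. For a locally Lipschitz function $h$, Clarke's directional derivative is
$$h^\circ(\bar x;d)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{h(x+td)-h(x)}{t},$$
and $\partial_Ch(\bar x)$ is the set of continuous linear functionals majorized by $h^\circ(\bar x;\cdot)$.

Inactive constraints and open set constraints play no role locally. We therefore consider a locally Lipschitz mapping $g=(g_1,\dots,g_m):Y\to\mathbb R^m$ with $g(x^0)=0$. The condition of [2] reads
$$0\notin\sum_{i=1}^m u_i\,\partial_Cg_i(x^0)\quad\text{for every }u\in\mathbb R^m\setminus\{0\}.\tag{LICCQ}$$
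A *local right inverse* of $g$ is a mapping $s$, defined on a neighborhood of $0\in\mathbb R^m$, such that $g(s(y))=y$.

The first known result that we need is the Gordan case of [2, Theorem 6].

**Theorem 1** [2] *If $D\subset Y^*$ is nonempty, convex and weak\* closed, and $0\notin D$, then some $d\in Y$ satisfies $\langle\zeta,d\rangle>0$ for all $\zeta\in D$.*

**Theorem 2** [4, Sections 2.1 and 2.3] *Let $h$ be Lipschitz near $x$.*

(i) *The set $\partial_Ch(x)$ is nonempty, convex and weak\* compact, its support function is $h^\circ(x;\cdot)$, and $\partial_C(-h)(x)=-\partial_Ch(x)$.*

(ii) *If $\Theta$ is a $C^1$ mapping between Banach spaces and $\Theta(w)=x$, then $\partial_C(h\circ\Theta)(w)\subset\partial_Ch(x)\circ\Theta'(w)$.*

We also use the homotopy invariance of Brouwer's degree. Put $\mathbf 1=(1,1,1,1)$ and
$$A=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$
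The kernel of $A$ is $\mathbb R\mathbf 1$. Up to sign, its columns are all the sign vectors of length three, and its rows are all the sign vectors of length four with two entries of each sign.

**Definition 1** Let $V$ be the open cone of vectors in $\mathbb R^4$ with at least three positive coordinates. For $0<\kappa\le1$, let $V_\kappa$ be the set of $u\ne0$ with at least three coordinates not smaller than $\kappa|u|$. We write $\pm V$ for $V\cup(-V)$, and similarly for $V_\kappa$.

Any two triples of coordinates have two coordinates in common. Hence
$$|u+u'|\ge\kappa(|u|+|u'|)\quad\text{for }u,u'\in V_\kappa,\tag{1}$$
$$V\cap(-V)=\emptyset,\qquad (V+V)\cap(-V)=\emptyset.\tag{2}$$

**Definition 2** Let $\Lambda\ge1$, and let $Q$ be $\mathbb R^4$ or a cube with sides parallel to the axes. A mapping $G:Q\to\mathbb R^3$ is *$\Lambda$-monotone* if
$$t/\Lambda\le A_{ij}\bigl(G_i(x+te_j)-G_i(x)\bigr)\le\Lambda t$$
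for all $i,j$, whenever $t>0$ and $x,x+te_j\in Q$.

These mappings form a convex set that contains $A$.

## 3 Ordered Boxes and Monotone Mappings

Both upper bounds of the paper rest on the following inequality. The idea of replacing lattice points by boxes with variable sides comes from the continuous relaxation in [6].

**Lemma 3** *Let $B_a=\prod_{j=1}^4[l_{aj},r_{aj}]\subset[0,1]^4$ for $a=1,\dots,N$. Suppose that, whenever $a<b$, we have $r_{aj}\le l_{bj}$ for at least three indices $j$. Then*
$$\sum_{a=1}^N\operatorname{vol}(B_a)^{1/3}\le1.$$

*Proof* It suffices to prove $\Phi:=\sum_a\operatorname{vol}(B_a)^\theta\le1$ for each $\theta>1/3$. We allow degenerate boxes. By enlarging $B_1$, we may require $l_{1j}=0$ for all $j$. The admissible endpoints then form a compact set $\mathcal C\subset\mathbb R^{8N}$.

Suppose that $\max_{\mathcal C}\Phi>1$, with $N$ minimal. Then $N\ge2$. Since a degenerate box could be deleted, every maximizer lies in the open set $\Omega$ on which $l_{aj}<r_{aj}$ for all $a,j$. The function $\Phi$ is smooth on $\Omega$.

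*Step 1: A generic perturbation.* Let $\mathcal E$ be the finite family of nonempty affine subspaces of $\mathbb R^{8N}$ defined by equating some variables to one another, to $0$, or to $1$. For $E\in\mathcal E$, let $T(E)$ be its space of directions. Let $T_0(E)\subset T(E)$ consist of the directions that change no side length. Almost every linear functional $\varphi$ has the following properties.

(a) If $E'\subsetneq E$ belong to $\mathcal E$, then $(\Phi+\varphi)|_E$ has no critical point in $E'\cap\Omega$.

(b) If $E\in\mathcal E$ and $T_0(E)\ne\{0\}$, then $\varphi$ does not vanish identically on $T_0(E)$.

Property (b) is clearly generic. If (a) fails, then $\varphi|_{T(E)}$ lies in the image of $E'\cap\Omega$ under the smooth mapping $z\mapsto-d\Phi(z)|_{T(E)}$. This image is null in $T(E)^*$, because $\dim E'<\dim E$.

Choose such functionals $\varphi_\nu\to0$, and maximizers $z_\nu$ of $\Phi+\varphi_\nu$ on $\mathcal C$. After passing to a subsequence, $z_\nu$ converges to a maximizer $z^*$ of $\Phi$, and all $z_\nu$ lie in $\Omega$.

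*Step 2: Admissible variations.* Fix $z=z_\nu$. Say that a pair $a<b$ *fails at $j$* if $r_{aj}>l_{bj}$ at $z$. Each pair fails at no more than one index. Call it *free* if it fails at none. Define $E\in\mathcal E$ by the following equations:

- every variable that equals $0$ or $1$ at $z$ keeps that value;
- $r_{aj}=l_{bj}$, whenever this holds at $z$ and the pair $a<b$ is not free.

Then $T(E)=T_1\oplus\dots\oplus T_4$, where $T_j$ moves only endpoints in coordinate $j$. Small moves along a single $T_j$ stay in $\mathcal C$. Indeed, a pair that is not free keeps its three inequalities, and a free pair keeps those in the other three coordinates. Hence $z$ is a critical point of $(\Phi+\varphi_\nu)|_E$.

By (a), every equation $r_{aj}=l_{bj}$ that holds at $z$ holds throughout $E$. Thus a neighborhood of $z$ in $E$ lies in $\mathcal C$, and $d^2\Phi(z)\le0$ on $T(E)$. Also, $d\Phi(z)$ vanishes on $T_0(E)$, so (b) gives $T_0(E)=\{0\}$.

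*Step 3: We have $\dim T(E)\ge3(N-1)$.* Form a graph whose vertices are the variables and whose edges are the defining equations $r_{aj}=l_{bj}$ of $E$. The variables in one component have a common value at $z$. Each component with value in $(0,1)$ contributes one dimension to $T(E)$.

For $s\ge2$, call $j$ *good for $s$* if $l_{sj}>0$ and the component of $l_{sj}$ contains no $l_{aj}$ with $a<s$. Distinct good pairs $(s,j)$ give distinct components with values in $(0,1)$. It is therefore enough to show that each $s\ge2$ has at least three good indices.

Suppose that two different indices $j,j'$ are not good for $s$. There are a largest $a<s$ with $l_{aj}=l_{sj}$ and a largest $b<s$ with $l_{bj'}=l_{sj'}$. (If an endpoint is $0$, the first box shows that such an index exists.) The pair $(a,s)$ fails at $j$, and $(b,s)$ fails at $j'$. Hence $a\ne b$, and by symmetry we may assume $a<b$. Since $(b,s)$ does not fail at $j$,
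$$l_{sj}\ge r_{bj}>l_{bj}\ge0.$$
As $j$ is not good for $s$, the component of $l_{sj}$ must contain some $l_{a'j}$ with $a'\le a<b$. It therefore contains an edge $r_{cj}=l_{c'j}$ with $c<b\le c'$. The maximality of $a$ gives $c'\ge s$.

The pair $(c,b)$ fails at $j$, since $r_{cj}=l_{sj}>l_{bj}$. If $c'>s$, then $(s,c')$ also fails at $j$. Consequently, for every $i\ne j$,
$$r_{ci}\le l_{bi}\le l_{si}\le l_{c'i}.$$
The middle inequality is an equality for $i=j'$. For the other $i$, it holds because $(b,s)$ fails only at $j'$. Thus $(c,c')$ is free, which contradicts the definition of an edge.

*Step 4: The second variation.* Along a subsequence, $E$ does not depend on $\nu$. Hence $d\Phi(z^*)=0$ and $d^2\Phi(z^*)\le0$ on $T(E)$.

Using the boxes of $z^*$, give $\mathbb R^N$ the inner product
$$\langle f,f'\rangle=\sum_a\operatorname{vol}(B_a)^\theta f(a)f'(a).$$
For $t_j\in T_j$, let $f_j(a)$ be the rate of change of the $j$th side of $B_a$, divided by the length of that side. The linear map $t_j\mapsto f_j$ is injective because $T_0(E)=\{0\}$. Let $H_j$ be its image. For $t=\sum_jt_j$,
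$$d\Phi(z^*)t=\theta\Bigl\langle\sum_jf_j,1\Bigr\rangle,\qquad d^2\Phi(z^*)(t,t)=\theta^2\Bigl\|\sum_jf_j\Bigr\|^2-\theta\sum_j\|f_j\|^2.$$
Thus each $H_j$ lies in the $(N-1)$-dimensional space orthogonal to the constants.

Let $P_j$ be the orthogonal projection onto $H_j$. By Step 3, $\sum_jP_j$ has trace at least $3(N-1)$. It therefore has a unit eigenvector $f$ with eigenvalue $\lambda\ge3$. For $f_j=P_jf$, the second variation equals $\theta\lambda(\theta\lambda-1)>0$. This is a contradiction. □

**Lemma 4** *Let $x_0,\dots,x_N\in\mathbb R^4$ satisfy $x_b-x_a\in V_\kappa$ whenever $a<b$. Then, with $C_\kappa=(4/\kappa^3)^{4/3}$,*
$$\sum_{a=0}^{N-1}|x_{a+1}-x_a|^{4/3}\le C_\kappa|x_N-x_0|^{4/3}.$$

*Proof* Put $\Delta=|x_N-x_0|$. By (1), we have $|x_a-x_0|\le\Delta/\kappa$, and $|x_b-x_a|\ge\kappa|x_{a+1}-x_a|$ for $b>a$. So three coordinates of $x_b-x_a$ are at least $\kappa^2|x_{a+1}-x_a|$. The cubes
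$$x_a+\bigl[0,\kappa^2|x_{a+1}-x_a|\bigr]^4,\qquad 0\le a<N,$$
are therefore ordered as in Lemma 3. They lie in a cube of side $4\Delta/\kappa$, and the result follows by rescaling. □

The next two lemmas show that $\pm V$ describes the directions in which a monotone mapping can be almost constant.

**Lemma 5** *Let $G$ be $\Lambda$-monotone on $Q$, and put $\kappa=1/(5\Lambda^2)$. If $x\ne x'$ and $|G(x')-G(x)|\le\kappa|x'-x|$, then $x'-x\in\pm V_\kappa$.*

*Proof* Suppose that $u=x'-x\notin\pm V_\kappa$. The two largest coordinates of $u$ exceed $-\kappa|u|$, and the two smallest are less than $\kappa|u|$. Hence there are a row $i$ and a sign $\sigma$ such that $\sigma A_{ij}u_j>-\kappa|u|$ for all $j$. For an index with $|u_j|=|u|$, this forces $\sigma A_{ij}u_j=|u|$. Changing one coordinate at a time, we get
$$\sigma\bigl(G_i(x')-G_i(x)\bigr)\ge(1/\Lambda-3\Lambda\kappa)|u|>\kappa|u|,$$
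a contradiction. □

**Lemma 6** *Let $\emptyset\ne E\subset\mathbb R^4$, let $f:E\to\mathbb R^3$ be Lipschitz, and let $0<\kappa\le1$. Suppose that any distinct $x,x'\in E$ satisfy*
$$x-x'\in\pm V_\kappa\quad\text{or}\quad|f(x)-f(x')-A(x-x')|\le\tfrac12|x-x'|.\tag{3}$$
*Then, for some $\Lambda$, $f$ has a $\Lambda$-monotone extension $G:\mathbb R^4\to\mathbb R^3$ that satisfies (LICCQ) at every point.*

*Proof* For $\Lambda\ge2$, let $h_i$ be the support function of
$$R_i=\{\zeta\in\mathbb R^4:1/\Lambda\le A_{ij}\zeta_j\le\Lambda\text{ for all }j\}.$$
Then $h_i(u)\ge(Au)_i+|u|/2$ for all $u$. If $u\in\pm V_\kappa$, then $A_{ij}u_j\ge\kappa|u|$ for some $j$, so $h_i(u)\ge(\Lambda\kappa-3/\Lambda)|u|$. For large $\Lambda$, it follows that $f_i(x)-f_i(x')\le h_i(x-x')$ on $E$.

Since $h_i$ is sublinear, McShane's formula [9],
$$G_i(x)=\inf_{z\in E}\{f_i(z)+h_i(x-z)\},$$
gives a finite extension that satisfies the same inequality on $\mathbb R^4$. Thus $G$ is $\Lambda$-monotone, and $\partial_CG_i(x)\subset R_i$ for every $x$.

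Given $u\in\mathbb R^3\setminus\{0\}$, choose a column $j$ and a sign $\sigma$ with $\sigma A_{ij}u_i\ge0$ for all $i$. Every element of $\sum_iu_iR_i$ is then positive on $\sigma e_j$. This proves (LICCQ). □

## 4 Hölder Solutions and Active Sets

We begin with three equations that depend on a parameter. The solution is obtained as the boundary of a reachable set, an idea borrowed from the achronal boundaries of causality theory [10].

**Theorem 7** *Let $g:Y\times W\to\mathbb R^3$ be Lipschitz near $(x^0,0)$, with $g(x^0,0)=0$. Let $D_i\subset Y^*$ consist of the restrictions to $Y$ of the elements of $\partial_Cg_i(x^0,0)$. Assume that $0\notin\sum_iu_iD_i$ for every $u\in\mathbb R^3\setminus\{0\}$.*

(i) *There is a $3/4$-Hölder mapping $p\mapsto x(p)$, defined near $0\in W$, with $x(0)=x^0$ and $g(x(p),p)=0$.*

(ii) *If $Y=\mathbb R^n$, there are a neighborhood $U$ of $x^0$ and a constant $C$ such that, for all $p$ near $0$ and all $0<\delta\le1$,*
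$$\operatorname{vol}\{x\in U:|g(x,p)|\le\delta\}\le C\delta^{8/3}.$$

*Proof* For each $j$, the set $\operatorname{conv}\bigcup_iA_{ij}D_i$ is weak\* compact and does not contain $0$. Theorem 1 and compactness give $d_j\in Y$ and $c>0$ such that $A_{ij}\langle\zeta,d_j\rangle\ge2c$ for all $i,j$ and all $\zeta\in D_i$. By Theorem 2(i),
$$(-A_{ij}g_i)^\circ\bigl((x^0,0);(d_j,0)\bigr)\le-2c.$$
Hence $A_{ij}\bigl(g_i(x+td_j,p)-g_i(x,p)\bigr)\ge ct$ for $(x,p)$ near $(x^0,0)$ and small $t>0$.

Put $J\xi=\sum_j\xi_jd_j$. We obtain balls $U_1$ about $x^0$ and $W_1$ about $0$, a cube $Q=[-\rho,\rho]^4$ with $0<\rho\le1/2$, and a constant $\Lambda$ with the following property. For $z\in U_1$ and $p\in W_1$, the mapping $\xi\mapsto g(z+J\xi,p)$ is $\Lambda$-monotone on $Q$, and its values are $\Lambda$-Lipschitz in $p$. Let $\kappa=1/(5\Lambda^2)$.

(i) Write $G(\xi,p)=g(x^0+J\xi,p)$, and let $Z$ be its zero set in $Q\times W_1$. For two points of $Z$ with $\xi\ne\xi'$, Lemma 5 applied to $G(\cdot,p)$ gives
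$$\Lambda\|p'-p\|\le\kappa|\xi'-\xi|\quad\Longrightarrow\quad\xi'-\xi\in\pm V_\kappa.\tag{4}$$
Set $\varepsilon=\kappa^2/(\Lambda C_\kappa)$. For points of $Z$, write $(\xi,p)\to(\xi',p')$, and call this a *step*, if
$$\xi'-\xi\in V\quad\text{and}\quad\|p'-p\|<\varepsilon|\xi'-\xi|^{4/3}.\tag{5}$$
Since $Q$ has diameter at most $1$, the inequality in (5) implies the hypothesis of (4). So any two points of $Z$ that satisfy this inequality are joined by a step in one of the two directions.

We claim that every chain of steps $(\xi_0,p_0)\to\dots\to(\xi_N,p_N)$ with $N\ge1$ satisfies
$$\xi_N-\xi_0\in V_\kappa.\tag{6}$$
For $N=1$ this follows from (4). Let $N\ge2$, and assume the claim for shorter chains. Lemma 4 applies to $\xi_0,\dots,\xi_{N-1}$. Together with (1), it yields
$$\Lambda\|p_N-p_0\|\le\Lambda\varepsilon C_\kappa\bigl(|\xi_{N-1}-\xi_0|+|\xi_N-\xi_{N-1}|\bigr)\le\kappa|\xi_N-\xi_0|.$$
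Now (4) and (2) prove (6).

Let $F$ be the set of endpoints of chains of positive length that start at $(0,0)$. The conditions (5) are open. Hence $F$ is open in $Z$, and every step that starts in $\operatorname{cl}_ZF$ ends in $F$. No two points of $\Sigma=\operatorname{cl}_ZF\setminus F$ are therefore joined by a step, and so
$$|\xi'-\xi|\le\varepsilon^{-3/4}\|p'-p\|^{3/4}\quad\text{for }(\xi,p),(\xi',p')\in\Sigma.$$
Thus $\Sigma$ is the graph of a $3/4$-Hölder mapping $p\mapsto\xi(p)$.

We show that its domain contains every $p\in W_1$ with $\|p\|<\varepsilon\rho^{4/3}$. Suppose that it omits such a $p$. Then $\{\xi:(\xi,p)\in F\}$ is open and closed in the compact set $Z_p=\{\xi\in Q:G(\xi,p)=0\}$. Choose a continuous $\chi:Q\to\mathbb R$ that equals $1$ on this subset and $-1$ on the rest of $Z_p$. The mapping $(G(\cdot,p),\chi):Q\to\mathbb R^4$ has no zero.

Let $\mu(\xi)$ be the sum of the second and third largest coordinates of $\xi$. This continuous function is positive on $V$ and negative on $-V$. Consider the three linear homotopies
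$$(G(\cdot,p),\chi)\ \rightsquigarrow\ (G(\cdot,p),\mu)\ \rightsquigarrow\ (A,\mu)\ \rightsquigarrow\ (A,\langle\mathbf 1,\cdot\rangle).$$
None of them vanishes on the boundary of $Q$:

- A boundary point $\xi\in Z_p$ lies in $\pm V$ by (4). If $\xi\in V$, then $(0,0)\to(\xi,p)$, so $\chi(\xi)=1$. If $\xi\in-V$, then $\chi(\xi)=-1$ by (6). In both cases $\chi$ and $\mu$ have the same sign.
- A convex combination of $G(\cdot,p)$ and $A$ is $\Lambda$-monotone, and its value at $0$ has norm at most $\Lambda\|p\|\le\kappa\rho$. By Lemma 5, its boundary zeros lie in $\pm V$, where $\mu\ne0$.
- The boundary zeros of $A$ are $\pm\rho\mathbf 1$, where $\mu$ and $\langle\mathbf 1,\cdot\rangle$ have the same sign.

The last mapping is linear and invertible. So the first has degree $\pm1$ and must have a zero, a contradiction.

Finally, $\xi(0)=0$. Indeed, a point $(\xi,0)\in Z$ with $\xi\ne0$ has $\xi\in\pm V$. If $\xi\in V$, the point lies in $F$. If $\xi\in-V$, it lies outside $\operatorname{cl}_ZF$ by (6). The mapping $x(p)=x^0+J\xi(p)$ has the required properties.

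(ii) Fix $z\in U_1$ and $p\in W_1$, and let $S=\{\xi\in Q:|g(z+J\xi,p)|\le\delta\}$. Put $\eta=2\delta/\kappa$, and take a maximal subset of $S$ with mutual distances at least $\eta$. By Lemma 5, its nonzero differences lie in $\pm V_\kappa$. By (2), it can be ordered as in Lemma 4. It therefore has at most $1+C_\kappa\eta^{-4/3}$ points, and
$$\operatorname{vol}S\le(1+C_\kappa\eta^{-4/3})(2\eta)^4\le C'\delta^{8/3},$$
where $C'$ depends only on $\kappa$.

Decrease $\rho$ if necessary, and choose a ball $U$ about $x^0$ with $U-JQ\subset U_1$. Applying Fubini's theorem to the set of $(z,\xi)\in U_1\times Q$ with $|g(z+J\xi,p)|\le\delta$, we get
$$\operatorname{vol}(Q)\operatorname{vol}\{x\in U:|g(x,p)|\le\delta\}\le\operatorname{vol}(U_1)\,C'\delta^{8/3}.$$
This proves (ii). □

The examples below use the digit construction of [6, Proposition 1.12]. The second also uses the idea behind Whitney's example [12]: a function can increase along a set of dimension greater than one while its increments are much smaller than the distances.

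**Theorem 8** *For each of the following statements there is a Lipschitz mapping $G:\mathbb R^4\to\mathbb R^3$ that vanishes at $0$, satisfies (LICCQ) at every point, and has the stated property.*

(i) *Given $\gamma_0<4/3$, the set $G^{-1}(0)$ has Hausdorff dimension greater than $\gamma_0$ in every neighborhood of $0$.*

(ii) *Given $\alpha>3/4$, the mapping $G$ has no $\alpha$-Hölder local right inverse, whatever value the inverse takes at $0$.*

*Proof* For an integer $k\ge2$, put $N=k^4$, $\beta=2k^3$ and $\gamma=\log N/\log\beta$. Then $\gamma\ge1$, and $\gamma\to4/3$ as $k\to\infty$.

Write $a\in\{0,\dots,N-1\}$ with four digits in base $k$. Let the $j$th coordinate of $w_a\in\{0,\dots,k^3-1\}^4$ be the number obtained by deleting the $j$th digit. If $a<a'$, then three coordinates of $w_{a'}-w_a$ are at least $1$, namely those that retain the first differing digit. Define
$$K=\Bigl\{\sum_{l\ge1}\beta^{-l}w_{a_l}:a_l\in\{0,\dots,N-1\}\Bigr\}\subset[0,1/2]^4.$$
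Suppose that the sequences representing $\xi,\xi'\in K$ first differ at place $l$, with $a_l<a_l'$. Then
$$\text{three coordinates of }\xi'-\xi\text{ are at least }\tfrac12\beta^{-l},\qquad|\xi'-\xi|\le\tfrac12\beta^{1-l}.\tag{7}$$
So representations are unique, and $\xi'-\xi\in V_{1/\beta}$. The function $\psi(\xi)=\sum_la_lN^{-l}$ maps $K$ onto $[0,1]$ and satisfies
$$|\psi(\xi')-\psi(\xi)|\le N\,(2|\xi'-\xi|)^\gamma.$$
In particular, $\psi$ is Lipschitz, and $K$ has Hausdorff dimension at least $\gamma$.

(i) Take $\gamma>\gamma_0$, and apply Lemma 6 to $f=0$ on $K$. The assertion follows because $\beta^{-l}K\subset K$ for all $l\ge 1$.

(ii) Take $k$ so large that $\alpha\gamma>1$.

*A polygon.* Put $v_j=\mathbf 1-10e_j$. Let $\Gamma$ be a doubly infinite polygon whose successive edge vectors repeat the list
$$v_1,\ \mathbf 1,\ v_2,\ \mathbf 1,\ v_3,\ \mathbf 1,\ v_4,\ \mathbf 1.$$
All these vectors lie in $V$, but their sum is $-2\cdot\mathbf 1$.

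Any three columns of $A$ are independent, so $A\Gamma$ is a simple closed quadrilateral. Over the interior of each side lie disjoint translates of one edge. Over each vertex lies a set $z+([0,1]+2\mathbb Z)\mathbf 1$, a union of disjoint edges. Hence $\Gamma$ is a simple curve. By periodicity, nonadjacent edges are at distance at least some $c>0$.

Fix an integer $q$ with $cq\ge49$. Divide each edge of $q\Gamma$ into $q$ equal parts, and let $z_l$, $l\in\mathbb Z$, be the successive division points, including the vertices. Then $z_{l+8q}=z_l-2q\mathbf 1$. Put $E_0=\bigcup_l(z_l+K)$. The set $AE_0$ is bounded. After translating all the $z_l$, we may assume that $R\le|Ax|\le2R$ on $E_0$, for some $R\ge384$.

*The mapping.* Let $x\in z_l+K$ and $x'\in z_{l'}+K$, with $l<l'$. If $z_l$ and $z_{l'}$ lie on one edge or on adjacent edges, then $z_{l'}-z_l=av_j+b\mathbf 1$ for some $j$, with $a,b\ge0$ and $a+b=l'-l$. In that case three coordinates of $x'-x$ are at least $(l'-l)/2$, and $|x'-x|\le10(l'-l)$. So $x'-x\in V_{1/20}$. In the remaining case, $|x'-x|\ge48$. In particular, the sets $z_l+K$ are at mutual distance at least $1/2$.

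Define
$$f(z_l+\xi)=Az_l+\psi(\xi)\,A(z_{l+1}-z_l),\qquad\xi\in K.$$
Then $|f(x)-Ax|\le12$ on $E_0$. It follows that $f$ is Lipschitz on $E_0$ and satisfies (3) with $\kappa=\min\{1/\beta,1/20\}$.

Extend $f$ to $E=\{0\}\cup\bigcup_{\nu\ge0}4^{-\nu}E_0$ by $f(0)=0$ and $f(4^{-\nu}x)=4^{-\nu}f(x)$. Suppose that $x\in4^{-\nu}E_0$, and that $x'$ is $0$ or belongs to a later copy. Then
$$|x-x'|\ge\tfrac14|A(x-x')|\ge4^{-\nu}R/8\ge48\cdot4^{-\nu}.$$
So the copies are disjoint, and such pairs satisfy the second alternative in (3). Let $G$ be the extension given by Lemma 6.

*The obstruction.* Suppose that $s$ is an $\alpha$-Hölder local right inverse of $G$. Its domain contains $G(4^{-\nu}E_0)$ for large $\nu$. After replacing $G$ and $s$ by $4^\nu G(4^{-\nu}\cdot)$ and $4^\nu s(4^{-\nu}\cdot)$, we may assume that the domain contains $G(E_0)$. The new $G$ is still $\Lambda$-monotone and equals $f$ on $E_0$.

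For $x\in E_0$, put $\omega(x)=x-s(G(x))$. By Lemma 5, $\omega(x)$ belongs to $V$, to $-V$, or is $0$. Say that $x$ is *ahead* if $\omega(x)\in V\cup\{0\}$. By (2), if $x$ is ahead and $\omega(x')-\omega(x)\in V$, then $x'$ is ahead.

Divide $z_l+K$ into $N^L$ pieces by fixing $a_1,\dots,a_L$. List the first and last points of these pieces in lexicographic order, and append $z_{l+1}$. The list begins at $z_l$. For consecutive points $x,x'$ there are two cases.

*Case a.* The points do not belong to the same piece. Then $G(x)=G(x')$, so $\omega(x')-\omega(x)=x'-x\in V$.

*Case b.* They are the first and last points of one piece. By (7), three coordinates of $x'-x$ are at least $\beta^{-L-1}/2$. Also $|G(x')-G(x)|\le10N^{-L}$, so
$$|s(G(x'))-s(G(x))|\le C\beta^{-\alpha\gamma L},$$
with $C$ independent of $l$ and $L$. Since $\alpha\gamma>1$, we get $\omega(x')-\omega(x)\in V$ when $L$ is large.

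Thus $z_{l+1}$ is ahead whenever $z_l$ is. On the other hand, $G(z_{8qt})=Az_0$ for every integer $t$, and hence
$$\omega(z_{8qt})=\omega(z_0)-2qt\mathbf 1.$$
This vector lies in $V$ for large negative $t$, and in $-V$ for large positive $t$. This is a contradiction. □

We can now state the main result.

**Theorem 9** *Let $m\ge3$. Consider the locally Lipschitz mappings $g:Y\to\mathbb R^m$ that vanish at $x^0$, satisfy (LICCQ) there, and have $g_4,\dots,g_m$ of class $C^1$ near $x^0$.*

(i) *Every such $g$ has a $3/4$-Hölder local right inverse $s$ with $s(0)=x^0$.*

(ii) *If $Y=\mathbb R^n$, then for every such $g$ there are a neighborhood $U$ of $x^0$ and a constant $C$ with*
$$\operatorname{vol}\{x\in U:|g(x)|\le\delta\}\le C\delta^{m-1/3}\qquad(0<\delta\le1).$$
*Near $x^0$, the set $g^{-1}(0)$ has finite $(n-m+1/3)$-dimensional Hausdorff measure.*

(iii) *If $\dim Y>m$ and $\alpha>3/4$, some such $g$ has no $\alpha$-Hölder local right inverse.*

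(iv) *If $Y=\mathbb R^n$, $n>m$ and $\varepsilon>0$, then for some such $g$ the set $g^{-1}(0)$ has Hausdorff dimension greater than $n-m+1/3-\varepsilon$ in every neighborhood of $x^0$.*

*Proof* Put $h=(g_4,\dots,g_m)$ and $Y_0=\ker h'(x^0)$, with $Y_0=Y$ if $m=3$. By (LICCQ), $h'(x^0)$ is surjective. The classical inverse function theorem gives a $C^1$ diffeomorphism $\Theta$ from a neighborhood of $0$ in $Y_0\times\mathbb R^{m-3}$ onto a neighborhood of $x^0$, such that
$$\Theta(0,0)=x^0,\qquad h(\Theta(w,t))=t,\qquad\Theta'(0,0)(w,0)=w.$$
For $p=(y,t)\in\mathbb R^3\times\mathbb R^{m-3}$, define
$$\tilde g_i(w,p)=g_i(\Theta(w,t))-y_i,\qquad i=1,2,3.$$
By Theorem 2(ii), the sets $D_i$ associated with $\tilde g$ consist of restrictions to $Y_0$ of elements of $\partial_Cg_i(x^0)$. A functional that vanishes on $Y_0$ is a linear combination of $g_4'(x^0),\dots,g_m'(x^0)$. Hence (LICCQ) implies the hypothesis of Theorem 7 for $\tilde g$.

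(i) Let $w(p)$ be the solution given by Theorem 7(i), and put $s(y,t)=\Theta(w(y,t),t)$.

(ii) It suffices to treat small $\delta$. Apply Theorem 7(ii) with $p=(0,t)$, integrate over $|t|\le\delta$, and change variables by $\Theta$. The resulting exponent is $8/3+m-3=m-1/3$.

Near $x^0$, we have $|g|\le L\delta$ on every ball of radius $\delta$ centered in $g^{-1}(0)$, where $L$ is a Lipschitz constant. A maximal disjoint family of these balls therefore has $O(\delta^{m-1/3-n})$ members. The doubled balls cover $g^{-1}(0)$ near $x^0$, which gives the bound on the Hausdorff measure.

(iii) Take a continuous linear surjection $(\pi_1,\pi_2):Y\to\mathbb R^4\times\mathbb R^{m-3}$. With $G$ from Theorem 8(ii), put
$$g(x)=\bigl(G(\pi_1(x-x^0)),\ \pi_2(x-x^0)\bigr).$$
By Theorem 2(ii) and surjectivity, $g$ satisfies (LICCQ). An $\alpha$-Hölder local right inverse $s$ of $g$ would give one for $G$, namely $y\mapsto\pi_1(s(y,0)-x^0)$.

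(iv) Use the same formula with $G$ from Theorem 8(i) and $\gamma_0=4/3-\varepsilon$. The zero set of $g$ is then affinely equivalent to $G^{-1}(0)\times\mathbb R^{n-m-1}$. □

Three is the smallest number of nonsmooth constraints for which these losses occur. With two, the argument that opens the proof of Theorem 7 gives two directions on which every choice of generalized gradients has the sign pattern $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$. All such matrices are invertible. Clarke's theorem [3] states that a Lipschitz mapping of $\mathbb R^n$ has a Lipschitz local inverse at a point where its generalized Jacobian consists of invertible matrices. It therefore yields a Lipschitz right inverse and, in finite dimensions, an active set that is a Lipschitz manifold. With one nonsmooth constraint, a single direction suffices.

Parts (iii) and (iv) of Theorem 9 remain obstructions when four or more constraints are allowed to be nonsmooth. The optimal exponents for that larger class are not determined here.

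## References

1. Arutyunov, A.V., Izmailov, A.F., Zhukovskiy, S.E.: Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl. **185**, 679–699 (2020)
2. Asadi, M.B., Soleimani-damaneh, M.: Infinite alternative theorems and nonsmooth constraint qualification conditions. Set-Valued Var. Anal. **20**, 551–566 (2012)
3. Clarke, F.H.: On the inverse function theorem. Pacific J. Math. **64**, 97–102 (1976)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Fox, J., Sudakov, B., Wigderson, Y.: Color-avoiding directed paths in tournaments. arXiv:2512.10438 (2025)
6. Gowers, W.T., Long, J.: The length of an $s$-increasing sequence of $r$-tuples. Combin. Probab. Comput. **30**, 686–721 (2021). Numbering as in arXiv:1609.08688
7. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: On stability of the feasible set of a mathematical problem with complementarity problems. SIAM J. Optim. **20**, 1171–1184 (2009)
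8. Loh, P.-S.: Directed paths: from Ramsey to Ruzsa and Szemerédi. arXiv:1505.07312 (2015)
9. McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. **40**, 837–842 (1934)
10. Penrose, R.: Techniques of Differential Topology in Relativity. SIAM, Philadelphia (1972)
11. Pourciau, B.H.: Analysis and optimization of Lipschitz continuous mappings. J. Optim. Theory Appl. **22**, 311–351 (1977)
12. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
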